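# Orthogonal Eigensubspace Estimation With Small Dynamic Range: An Energy Function Whose Local Minimizers Are All Flat

Claude

*Autonomous unpublished manuscript*

**Abstract**—The feedback network of Mathew and Reddy estimates an orthogonal basis for the eigenspace of a repeated smallest eigenvalue. Its energy does not prefer bases with small entries, although its neurons have limited range. We construct an explicit norm $\Psi$ on real $N\times M$ matrices with the following property: for every $W$ with orthonormal columns, *every local minimizer* of $\Psi(WU)$ over rotations $U$ gives a basis with entries $O(1/\sqrt M)$. There is no logarithmic factor and no assumption on the subspace. When $M$ is proportional to $N$, this is within a constant factor of the best basis. In contrast, the largest entry itself can have strict local minima of order $M^{-1/3}$. The proof finds at least $M/40$ directions of negative curvature wherever $\Psi$ exceeds the bound. Three consequences follow. With a sufficiently weak penalty $\Psi^4$, and $M$ at most the multiplicity, the sigmoidal network converges from almost every initial state to within any prescribed distance of such flat orthogonal eigenvectors. A deterministic descent finds a flat basis in polynomially many steps. Any compact continuous family of bases with fewer than $M/40$ parameters can be flattened continuously. The absolute constants are large.

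## I. INTRODUCTION

An analog network that computes eigenvectors has to hold their entries in devices of limited range. When an eigenvalue is repeated, its eigenspace has many orthogonal bases, and some use that range much better than others. This paper asks whether energy descent can be relied on to find a good one.

Let $R$ be an $N\times N$ symmetric positive definite matrix. Suppose its smallest eigenvalue $\lambda_{\min}$ has multiplicity $D$ and eigenspace $S$. In array processing, $S$ is the noise subspace. Mathew and Reddy [1] gave a sigmoidal feedback network for $M\le D$ orthogonal vectors in $S$, and showed that all local minimizers of its energy are global. Their analysis of the step size and convergence speed uses an expansion of the sigmoid about the origin. However, the energy is invariant under rotations of $S$, so it does not select outputs for which that expansion is accurate.

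Write $\operatorname{pk}(W)$ for the largest modulus of an entry of $W$. An $N\times M$ matrix with orthonormal columns has $\operatorname{pk}(W)\ge1/\sqrt N$. We call it *flat* if $\operatorname{pk}(W)=O(1/\sqrt M)$.

The absence of bad local minima is known for several other eigenvector and frame energies, through the work of Baldi and Hornik [2], Benedetto and Fickus [3], and Wen *et al.* [4]. These results do not concern individual coordinates. A random orthonormal basis of $S$ has peak $O(\sqrt{\log N/D})$. Sah, Sawhney and Zhao [5] use random bases in this way for eigenspaces of graphs.

For a single vector, such logarithms are removed by the theorems of Spencer [6] and Gluskin [7]. Lovett and Meka [8] and Pesenti and Vladu [9] gave algorithms for discrepancy bounds of this type. Used directly on one vector after another, these bounds deteriorate when few dimensions remain. In spaces of polynomials, Marzo and Ortega-Cerdà [10] obtained bounded orthonormal systems filling all but a small fraction of the dimension. Complete bounded bases were constructed for particular function spaces by Bourgain [11], and recently in [12]–[15]. Those results concern specially constructed bases. Descent over rotations is used in practice to prepare matrices for quantization [16], but we know of no earlier guarantee of Spencer type for its local minima.

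We construct a norm $\Psi\ge\operatorname{pk}$ and prove the following.

1. For every real $N\times M$ matrix $W$, each local minimizer of $U\mapsto\Psi(WU)$ on $SO(M)$ satisfies $\operatorname{pk}(WU)\le1500\|W\|/\sqrt M$. A sharper bound holds when the rows are short (Theorem 3.1 and Corollary 3.1).
2. If $M\le D$ and a small enough multiple of $\Psi^4$ is added to the energy of [1], almost every trajectory ends within any prescribed distance of flat orthogonal vectors in $S$ (Theorems 3.2 and 3.3).
3. Flat bases can be chosen continuously along a moving subspace (Theorem 3.4), and can be found in polynomially many deterministic steps (Theorem 3.5).

We borrow the freezing of nearly tight constraints from [8], and the combination of a reciprocal barrier with second-order steps from [9]. The difficulty specific to a whole basis is that the curvature of the rotation group contributes an *indefinite* quadratic form. Its useful part can have far smaller dimension than the number of nearly tight constraints. Lemma 3.1 is the new tool that overcomes this.

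Section II defines the network, and Section III analyzes it. Section IV gives examples that delimit the results. Section V concludes.

## II. NEURAL NETWORK FORMULATION

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\rho(W)$ for the largest squared length of a row of $W$. For $W=[w_1,\dots,w_M]$, the energy of [1] is

$$J(W)=\sum_i w_i^TRw_i+\mu\sum_i(|w_i|^2-1)^2+\alpha\sum_{i<l}(w_i^Tw_l)^2. \tag{2.1}$$

Throughout, $\alpha>0$ and $\mu>\lambda_{\min}/2$. Put $\beta^2=1-\lambda_{\min}/(2\mu)\in(0,1)$.

Let $a$ range over the $NM$ positions of a matrix. A *line* $L$ is a row or a column, so each position lies on two lines. Fix an integer $k\ge2$; the basic choice is $k=2$. Define

$$\varphi(x)=\frac{x^{2k}}{1-x^2},\qquad \psi(y)=\frac y{1-y},\qquad b=2^{-k}M,$$

$$y_L(X)=\frac1b\sum_{a\in L}\varphi(x_a),\qquad \Phi(X)=\sum_L\psi(y_L(X)). \tag{2.2}$$

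The domain of $\Phi$ is the open convex set where all $|x_a|<1$ and all $y_L<1$. There $\Phi$ is even, convex and real analytic, and it tends to infinity at the boundary. Set

$$c_a=\frac1b\sum_{L\ni a}\psi'(y_L),\qquad g_a=c_ax_a\varphi'(x_a)\ge0,\qquad m=\sum_ag_a. \tag{2.3}$$

Then $\partial\Phi/\partial x_a=c_a\varphi'(x_a)$, and $m=\langle\nabla\Phi(X),X\rangle$ is positive for $X\ne0$.

For $W\neq0$, let $\Psi(W)$ be the unique $s>0$ such that

$$\Phi(W/s)=M/100, \tag{2.4}$$

and let $\Psi(0)=0$. Thus $\Psi$ is the norm with unit ball $\{\Phi\le M/100\}$, and $\operatorname{pk}\le\Psi$. By the implicit function theorem, $\Psi$ is analytic away from the origin. By homogeneity, $\Psi^4$ is $C^3$ everywhere.

The proposed energy is

$$E(W)=J(W)+\varepsilon\Psi(W)^4. \tag{2.5}$$

Each neuron has input $u_a$ and output $w_a=\tanh(u_a/2)$, which is the sigmoid of [1]. With $X=W/\Psi(W)$, the dynamics are

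$$\frac{du_a}{dt}=-\frac{\partial E}{\partial w_a}=-\frac{\partial J}{\partial w_a}-\frac{4\varepsilon\Psi(W)^3}{m}\,c_a\varphi'(x_a). \tag{2.6}$$

The last term, taken to be zero at $W=0$, is a self-inhibition. Its gain $c_a$ is the sum of one signal shared by the row and one shared by the column. Equation (2.4) acts as a global gain control.

A *second-order point* of a function is a point where the gradient vanishes and the Hessian is positive semidefinite. Every local minimizer is a second-order point.

## III. ANALYSIS OF THE NETWORK

Let $\mathfrak s$ be the space of skew-symmetric $M\times M$ matrices, with the Frobenius inner product. For a symmetric matrix or quadratic form $Q$, let $\operatorname{tr}_+Q$ be the sum of its positive eigenvalues. Define

$$\Theta(W)=1000\sqrt{\frac{k\rho(W)+2^{-k}\|W\|^2}{M}}. \tag{3.1}$$

Note that $\Theta(WU)=\Theta(W)$ for orthogonal $U$.

### A. Negative Curvature of $\Psi$ Along Rotations

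*Lemma 3.1:* Let $M\ge8$, let $X\ne0$ be an $N\times M$ matrix, and put $\sigma=\|X\|^2$. Let $\Lambda$ be a symmetric $M\times M$ matrix with $\operatorname{tr}\Lambda\ge0$, and put $T=\operatorname{tr}_+\Lambda$. Given weights $\omega_a\ge0$, define forms on $\mathfrak s$ by

$$G(A)=\operatorname{tr}(A^T\Lambda A),\qquad H(A)=\sum_a\omega_a(XA)_a^2.$$

Then every eigenvalue of $G$ is at most $T/2$, and

$$\operatorname{tr}_+(G-H)\ge\frac{MT}{16}-\frac{32\sigma}{M}\sum_L\Big(\sum_{a\in L}\sqrt{\omega_a}\Big)^2. \tag{3.2}$$

*Proof:* Let $\Lambda$ have eigenvalues $\nu_p$ and orthonormal eigenvectors $\xi_p$. The form $G$ has eigenvectors $\xi_p\xi_q^T-\xi_q\xi_p^T$ and eigenvalues $(\nu_p+\nu_q)/2\le T/2$, for $p<q$. Since

$$\sum_{q\ne p}(\nu_p+\nu_q)=(M-2)\nu_p+\operatorname{tr}\Lambda,$$

summing over those $p$ with $\nu_p>0$ gives

$$\operatorname{tr}_+G=\frac14\sum_{p\ne q}(\nu_p+\nu_q)_+\ge\frac{(M-2)T}4. \tag{3.3}$$

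Fix a level $t>0$. Let $V_t\subset\mathfrak s$ be the spectral subspace of $G$ for eigenvalues above $2t$. Let $P$ be the projection onto the span of the $\xi_p$ with $\nu_p>2t$, and let $r(t)$ be its rank.

Every $A\in V_t$ satisfies $(I-P)A(I-P)=0$. Hence $A=PA+(I-P)AP$, and the two terms are orthogonal. If $X_j^T$ is row $j$ of $X$, the Cauchy–Schwarz inequality gives

$$(X_j^TAe_i)^2\le\big(|PX_j|^2+\sigma|Pe_i|^2\big)|A|^2\qquad(A\in V_t). \tag{3.4}$$

Assign the weight $\ell_L=|PX_j|^2$ to row $j$, and $\ell_L=\sigma|Pe_i|^2$ to column $i$. Then $\sum_L\ell_L\le2\sigma r(t)$. By (3.4), the rank-one form $A\mapsto(XA)_a^2$ has trace at most $\sum_{L\ni a}\ell_L$ on $V_t$.

In each line $L$ separately, mark positions in decreasing order of $\omega_a$ until the remaining weights sum to at most $tM/(32\sigma)$. Let $n_L(t)$ be the number marked. Let $H'$ be the part of $H$ coming from positions marked in neither of their lines. Then

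$$\operatorname{tr}(H'|_{V_t})\le\frac{tM}{32\sigma}\sum_L\ell_L\le\frac{tMr(t)}{16}.$$

So $H'(A)\le t|A|^2$ on a subspace of $V_t$ of codimension at most $Mr(t)/16$. Impose also $(XA)_a=0$ at every marked position. For nonzero $A$ in the resulting subspace, $(G-H)(A)>t|A|^2$. Therefore the number of eigenvalues of $G-H$ above $t$ is at least

$$\dim V_t-\frac{Mr(t)}{16}-\sum_Ln_L(t). \tag{3.5}$$

We integrate (3.5) over $t>0$. The first term gives $\frac12\operatorname{tr}_+G$, and $\int r(t)\,dt=T/2$. Order the weights in $L$ as $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$. Then $n_L(t)\ge l$ exactly when $\sum_{l'\ge l}\omega_{(l')}>tM/(32\sigma)$. Consequently,

$$\int_0^\infty n_L(t)\,dt=\frac{32\sigma}M\sum_{l\le l'}\omega_{(l')}\le\frac{32\sigma}M\Big(\sum_{a\in L}\sqrt{\omega_a}\Big)^2.$$

Now (3.2) follows from (3.3), because $(M-2)/8-M/32\ge M/16$ for $M\ge8$. ∎

The next theorem is the main result. It does not assume that $W$ is a stationary point.

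*Theorem 3.1:* Let $W$ be any real $N\times M$ matrix with $\Psi(W)>\Theta(W)$. Then $\Psi(W)\le2\operatorname{pk}(W)$. Moreover, there is a subspace of $\mathfrak s$, of dimension at least $M/40$, on which

$$\frac d{dt}\Psi(We^{tA})\Big|_{t=0}=0,\qquad \frac{d^2}{dt^2}\Psi(We^{tA})\Big|_{t=0}\le-\frac{\Psi(W)}{20M}|A|^2. \tag{3.6}$$

*Proof:* Put $X=W/\Psi(W)$, $z_a=x_a^2$, $\sigma=\|X\|^2$, $\rho=\rho(X)$ and $\eta=10^{-6}$. The hypothesis gives

$$k\rho\le\eta M,\qquad \frac{4^{-k}\sigma}{b}=\frac{2^{-k}\sigma}{M}\le\eta. \tag{3.7}$$

We also have

$$\sum_{a\in L}z_a\le\sigma\ \text{ for every }L,\qquad \sum_L\sum_{a\in L}z_a\le2M\sigma. \tag{3.8}$$

*Step 1: Some entry is large.* Suppose all $z_a<1/4$. Then $\varphi(x_a)\le6\cdot4^{-k}z_a$. By (3.7) and (3.8), $y_L\le6\eta$ and $\sum_Ly_L\le12\eta M$. Hence $\Phi(X)\le24\eta M$, contradicting (2.4).

Thus some $|x_a|\ge1/2$, which proves the first assertion. It follows that $\rho\ge1/4$, so $M\ge5\cdot10^5$ by (3.7).

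*Step 2: Scalar estimates.* Write $z=x^2$, $v=z/(1-z)$ and $\tau=k+v$. Direct differentiation gives

$$x\varphi'=2\tau\varphi,\qquad x\varphi'+x^2\varphi''=4\big(\tau^2+v(1+v)\big)\varphi.$$

Therefore

$$z\varphi''\le8\tau^2\varphi=4\tau\,x\varphi'. \tag{3.9}$$

Cauchy–Schwarz applied to the series $\varphi=\sum_{l\ge k}x^{2l}$ gives

$$(\varphi')^2\le\tfrac43\varphi\varphi''. \tag{3.10}$$

Call a line *heavy* if $y_L>1/2$, and *light* otherwise. A heavy line has $\psi(y_L)>1$, so there are at most $M/100$ heavy lines. From $x\varphi'\ge2k\varphi$ we get $m\ge2k\sum_Ly_L\psi'(y_L)$. Since $y\psi'\ge\psi$, it follows that

$$m\ge\frac{kM}{50},\qquad m\ge k\sum_{L\text{ heavy}}\psi'(y_L). \tag{3.11}$$

*Step 3: Reduction to two quadratic forms.* Consider those $A\in\mathfrak s$ for which

$$\langle\nabla\Phi,XA\rangle=0,\qquad \langle\nabla y_L,XA\rangle=0\ \text{ for every heavy }L. \tag{3.12}$$

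These are at most $1+M/100$ linear conditions. On a light line, $y_L\psi''(y_L)\le2\psi'(y_L)$. So (3.10) and Cauchy–Schwarz give

$$\psi''(y_L)\langle\nabla y_L,XA\rangle^2\le\frac{8\psi'(y_L)}{3b}\sum_{a\in L}\varphi''(x_a)(XA)_a^2.$$

Under (3.12), we therefore have

$$\nabla^2\Phi[XA,XA]\le H(A):=\sum_a\omega_a(XA)_a^2,\qquad\omega_a=4c_a\varphi''(x_a).$$

Let $\Lambda$ be the symmetric part of $X^T\nabla\Phi(X)$, and define $G$ and $T$ as in Lemma 3.1. Then

$$\langle\nabla\Phi,XA^2\rangle=-G(A),\qquad T\ge\operatorname{tr}\Lambda=m>0.$$

Put $s(t)=\Psi(We^{tA})$, and differentiate $\Phi(We^{tA}/s(t))=M/100$ twice. Under (3.12), this gives $s'(0)=0$ and

$$m\,\frac{s''(0)}{s(0)}=\nabla^2\Phi[XA,XA]-G(A)\le-(G-H)(A). \tag{3.13}$$

*Step 4: Positions with $v_a\le k$.* Split $H=H_0+H_1$, where $H_0$ contains the positions with $v_a\le k$. At these positions $\tau_a\le2k$, and (3.9) yields

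$$\omega_a\le128k\,g_a\quad\text{if }z_a\ge\tfrac14,\qquad \omega_a\le2800k^24^{-k}c_az_a\quad\text{if }z_a<\tfrac14.$$

On light lines $\psi'\le4$. Thus (3.8) and (3.11) give

$$\sum_ac_az_a=\frac1b\sum_L\psi'(y_L)\sum_{a\in L}z_a\le\frac\sigma b\Big(8M+\frac mk\Big)\le\frac{401\sigma m}{bk}.$$

By (3.7), the weights in $H_0$ sum to at most $(128+2800\cdot401\eta)km\le130km$. Each form $A\mapsto(XA)_a^2$ has trace at most $\rho/2$ on $\mathfrak s$. Hence

$$\operatorname{tr}H_0\le65k\rho m\le65\eta MT. \tag{3.14}$$

*Step 5: Positions with $v_a>k$.* Here $z_a^k\ge(k/(k+1))^k\ge1/e$, so $\varphi(x_a)\ge(1+v_a)/e$. Also $\tau_a\le2v_a$, and (3.9) gives

$$\omega_a\le32(1+v_a)g_a\le90\,\varphi(x_a)g_a.$$

Every line has $\sum_{a\in L}\varphi(x_a)<b$, because $y_L<1$. By Cauchy–Schwarz,

$$\sum_L\Big(\sum_{a\in L,\ v_a>k}\sqrt{\omega_a}\Big)^2\le90b\sum_L\sum_{a\in L}g_a=180bm.$$

Lemma 3.1 and (3.7) now give

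$$\operatorname{tr}_+(G-H_1)\ge\frac{MT}{16}-5760\eta MT. \tag{3.15}$$

*Step 6: Counting directions.* Subtracting a positive semidefinite form lowers $\operatorname{tr}_+$ by at most its trace. So (3.14) and (3.15) imply $\operatorname{tr}_+(G-H)\ge MT/20$.

Since $\dim\mathfrak s<M^2/2$, eigenvalues not exceeding $T/(20M)$ contribute at most $MT/40$ to this sum. No eigenvalue exceeds $T/2$. Hence at least $M/20$ eigenvalues of $G-H$ exceed $T/(20M)$.

Intersect their spectral subspace with the subspace (3.12). The dimension is at least $M/20-M/100-1\ge M/40$. On this intersection, (3.13) and $T\ge m$ give (3.6). ∎

*Corollary 3.1:* Let $W\ne0$, and let $U$ be a second-order point of $U\mapsto\Psi(WU)$ on $SO(M)$. Then $\operatorname{pk}(WU)\le\Theta(W)$. For $k=2$, this gives

$$\operatorname{pk}(WU)\le\frac{1500\|W\|}{\sqrt M}. \tag{3.16}$$

For $k=2+\lceil\log_2(\|W\|^2/\rho(W))\rceil$, it gives

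$$\operatorname{pk}(WU)\le1000\sqrt{\frac{\rho(W)}M\log_2\frac{16\|W\|^2}{\rho(W)}}. \tag{3.17}$$

This follows by applying Theorem 3.1 to $WU$, and using $\rho(W)\le\|W\|^2$ for (3.16).

### B. Correspondence Between the Limits of the Network and Flat Bases of $S$

We use two standard facts.

**(F1)** If a trajectory of a Riemannian gradient flow accumulates at a point near which the function is real analytic, then it converges to that point. This is Łojasiewicz's theorem; see [17].

**(F2)** Consider a $C^2$ flow and a set of equilibria, at each of which the linearization has at least $n\ge1$ eigenvalues with positive real part. The points whose trajectories converge to one of these equilibria lie in countably many $C^1$ submanifolds of codimension at least $n$. This follows from the center-stable manifold theorem [18, Theorem III.7] by the countable covering argument of [19].

*Theorem 3.2:* For every $M$ and every $\varepsilon\ge0$, each solution of (2.6) has bounded inputs $u_a(t)$ for $t\ge0$, and $W(t)$ converges to a stationary point of $E$. For almost every initial state, the limit is a second-order point.

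*Proof:* By (2.3), $w_a\,\partial\Psi^4/\partial w_a\ge0$. Therefore

$$w_i^T\nabla_{w_i}E\ge2\lambda_{\min}|w_i|^2+4\mu(|w_i|^2-1)|w_i|^2=4\mu|w_i|^2(|w_i|^2-\beta^2). \tag{3.18}$$

In terms of the outputs, (2.6) is the Riemannian gradient flow

$$\dot w_a=-\tfrac12(1-w_a^2)\,\partial E/\partial w_a.$$

Let $F_i$ be the sum of $-\ln(1-w_a^2)$ over column $i$. Then $\dot F_i=-w_i^T\nabla_{w_i}E$, which is nonpositive when $|w_i|\ge\beta$. When $|w_i|\le\beta$, we have $F_i\le-N\ln(1-\beta^2)$. So each $F_i$ stays bounded, and hence so do the inputs.

If the trajectory has a nonzero accumulation point, it converges by (F1). Otherwise it converges to zero. At a stationary point, the linearization is $-\nabla^2E$ multiplied by a positive diagonal matrix. It has a positive eigenvalue unless $\nabla^2E$ is positive semidefinite. The last assertion now follows from (F2). ∎

*Theorem 3.3:* Let $M\le D$, and let $p\le1$ be the largest diagonal entry of the orthogonal projection onto $S$. For every $\delta>0$ there is $\varepsilon_0>0$, depending on $\delta,R,M,\mu,\alpha,k$, with the following property. If $0<\varepsilon<\varepsilon_0$, every second-order point of $E$ is within distance $\delta$ of a matrix $W^*$ satisfying

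$$RW^*=\lambda_{\min}W^*,\qquad W^{*T}W^*=\beta^2I,\qquad \operatorname{pk}(W^*)\le1000\beta\sqrt{\frac{kp+2^{-k}}M}. \tag{3.19}$$

*Proof:* By (3.18), all stationary points have $|w_i|\le\beta$. It therefore suffices to take second-order points $W_n$ with $\varepsilon_n\downarrow0$ and $W_n\to W^*$, and to prove (3.19). The limit $W^*$ is a second-order point of $J$.

The first two relations are essentially the main theorem of [1]. We include a short proof for second-order points. Put $R_0=R-\lambda_{\min}I$ and $Z=W^{*T}W^*-\beta^2I$. Let $K_{ii}=2\mu Z_{ii}$, and $K_{il}=\alpha Z_{il}$ for $i\ne l$. Stationarity reads

$$R_0W^*+W^*K=0. \tag{3.20}$$

*Case 1: The projection of $W^*$ onto $S$ has rank $M$.* Projecting (3.20) onto $S$ gives $K=0$.

*Case 2: That projection has rank less than $M$.* Then there is a unit vector $q\in S$ with $q^TW^*=0$. For every $\zeta\in\mathbb R^M$,

$$J(W^*+tq\zeta^T)=J(W^*)+t^2\zeta^TK\zeta+O(t^4).$$

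So $K$ is positive semidefinite. Taking the inner product of (3.20) with $W^*$ gives

$$\operatorname{tr}(W^{*T}R_0W^*)+\beta^2\operatorname{tr}K+\operatorname{tr}(ZK)=0.$$

All three terms are nonnegative, so again $K=0$.

In either case, $Z=0$ and $R_0W^*=0$.

For the last relation, take $A\in\mathfrak s$ and put $B=W^*AW^{*T}/\beta^2$. This matrix is skew-symmetric and commutes with $R$. Hence $J(e^{tB}W)=J(W)$ for every $W$. Since $W_n$ is a second-order point of $E$ and $\varepsilon_n>0$,

$$\frac{d^2}{dt^2}\Psi(e^{tB}W_n)^4\Big|_{t=0}\ge0.$$

Let $n\to\infty$, and note that $e^{tB}W^*=W^*e^{tA}$. As $A$ was arbitrary, Theorem 3.1 forces $\Psi(W^*)\le\Theta(W^*)$. Finally, $\rho(W^*)\le\beta^2p$ and $\|W^*\|=\beta$. ∎

*Corollary 3.2:* Suppose $\alpha=2\mu$. For every $M$ and every $\varepsilon>0$, whether or not $\lambda_{\min}$ is repeated, each second-order point $W$ of $E$ satisfies $\operatorname{pk}(W)\le\Theta(W)$.

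Indeed, in this case $J(W)=\operatorname{tr}(W^TRW)+\mu|W^TW-I|^2$ is invariant under $W\mapsto WU$, so Corollary 3.1 applies directly.

### C. Discussion

Rotations preserve row lengths, so $\operatorname{pk}(WU)\ge\sqrt{\rho(W)/M}$ for every $U$. For orthonormal columns, $\rho(W)\ge M/N$. Thus (3.17) places every local minimizer within a factor $O(\sqrt{\log(2N/M)})$ of the smallest possible peak.

In particular, let $D\ge N/2$, $M=D$ and $k=2$. For small $\varepsilon$, almost every trajectory ends near a complete orthogonal basis of the noise subspace whose peak-to-RMS ratio is bounded by an absolute constant. This holds however the signal subspace is positioned.

The two barriers in (2.2) have different roles. The inner barrier bounds each entry. The outer barrier limits how many entries of a line can be very close to that bound, which is what Step 5 needs. The outer barrier is itself stiff on at most $M/100$ lines, few enough to freeze.

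The results have limits. We do not claim that local minimizers are exactly global. The constants have not been optimized, and the bounds are informative only for very large $M$. The threshold $\varepsilon_0$ comes from compactness, and no convergence rate is proved for (2.6). A rate for a discrete method is given in Section III-E.

### D. Generalization to Moving Subspaces

In tracking problems the subspace varies, and its basis should not jump. The existence of a flat basis at each instant does not ensure this. The large number of negative directions in Theorem 3.1 does, by the Morse-theoretic principle that critical points of high index do not obstruct low-dimensional deformations.

*Theorem 3.4:* Let $\mathcal K\subset\mathbb R^n$ be compact, with $n<M/40$. Let $W:\mathcal K\to\mathbb R^{N\times M}\setminus\{0\}$ be continuous, and let $\delta>0$. There is a continuous map $U:\mathcal K\times[0,1]\to SO(M)$, with $U(\theta,0)=I$, such that for all $\theta$ and $t$,

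$$\Psi\big(W(\theta)U(\theta,t)\big)\le\Psi(W(\theta))+\delta,\qquad \Psi\big(W(\theta)U(\theta,1)\big)\le\Theta(W(\theta))+\delta.$$

*Proof:* Both $\Psi$ and $\Theta$ are norms. By uniform approximation, we may assume that $W$ is polynomial and nonzero on an open set $\mathcal O\supset\mathcal K$. On $\mathcal O\times SO(M)$, consider the flow

$$\dot\theta=0,\qquad\dot U=-\operatorname{grad}_U\Psi(W(\theta)U).$$

Every trajectory converges, by (F1). Call a starting point *bad* if its limit has $\Psi>\Theta$. At such a limit the linearization is block triangular, and by Theorem 3.1 it has at least $M/40$ positive eigenvalues. By (F2), the bad points lie in countably many submanifolds of dimension at most

$$n+\dim SO(M)-M/40<\dim SO(M).$$

Their projection to $SO(M)$ therefore has measure zero.

Choose $U_0$ outside this projection and close to $I$. For every $\theta\in\mathcal K$, the trajectory from $(\theta,U_0)$ eventually has $\Psi<\Theta+\delta$. This condition is open in $\theta$ and persists in time. By compactness, one finite time serves for all $\theta$. A short arc from $I$ to $U_0$, followed by the flow up to that time, is the required deformation. ∎

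*Corollary 3.3:*

1. Let $R(\theta)$, $0\le\theta\le1$, be continuous, and suppose its smallest eigenvalue has constant multiplicity $D$. Then the eigenspace has a continuous orthonormal basis with peak at most $1501/\sqrt D$ throughout.
2. Let $C\ge750$. Two equally oriented orthonormal bases of $S$ with peak at most $C/\sqrt D$ can be joined through orthonormal bases of $S$ with peak at most $(2C+1)/\sqrt D$.

*Proof:* Both claims are trivial for $D\le40$. Otherwise use Theorem 3.4 with $M=D$, $n=1$, $k=2$ and $\delta=1/\sqrt D$. For the first claim, start from any continuous orthonormal basis. For the second, start from any path joining the two bases, and attach the deformations of its endpoints to the deformed path. The bound at the endpoints follows from $\Psi\le\max(2\operatorname{pk},\Theta)$, which is part of Theorem 3.1. ∎

### E. Bounds on the Step Size and the Number of Steps

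Consider the following deterministic iteration with step size $h$. While $\Psi(W)>\Theta(W)$:

1. Take a unit eigenvector $A\in\mathfrak s$ for the least eigenvalue of the Hessian of $A\mapsto\ln\Psi(We^A)$ at zero.
2. Replace $W$ by whichever of $We^{hA}$ and $We^{-hA}$ has the smaller value of $\Psi$.

*Theorem 3.5:* There is an absolute constant $c$ such that, if $0<h\le(2^kNM)^{-c}$, the iteration stops from every initial matrix after at most $1+40Mh^{-2}\ln M$ steps.

*Proof:* On the level set (2.4),

$$\frac1{1-y_L}\le1+M,\qquad\frac1{1-x_a^2}\le k+\varphi(x_a)\le k+M,\qquad \frac1b\le2^k,\qquad m\ge\frac{kM}{50}.$$

So the partial derivatives of $\Phi$ of order at most three are bounded there by a fixed power of $2^kNM$.

Let $f(t)=\ln\Psi(We^{tA})$ with $|A|=1$. Differentiate $\Phi(e^{-f(t)}We^{tA})=M/100$ up to three times. This expresses each derivative of $f$ as a polynomial of bounded degree in $1/m$, the lower derivatives of $f$, those partial derivatives, and the entries of $XA^l$ for $0\le l\le3$. Hence $|f'''|\le(2^kNM)^{c'}$ everywhere, with $c'$ absolute.

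For the chosen $A$, Theorem 3.1 gives $f''(0)\le-1/(20M)$. If $c$ is large enough, Taylor's formula yields

$$\min\{f(h),f(-h)\}\le f(0)-\frac{h^2}{80M}.$$

If any step is taken, then initially $\Psi\le2\operatorname{pk}\le\sqrt M\,\Theta$. Since $\Theta$ does not change, the bound on the number of steps follows. ∎

Both choices of $k$ in Corollary 3.1 have $2^k\le8N$. With the largest allowed $h$, the number of steps is therefore polynomial in $N$ and $M$.

## IV. EXAMPLES

We give three exact examples in place of simulations.

*Example 1: The peak itself has bad local minima.* Let $M=n^3$ with $n\ge2$. We construct $W$ with orthonormal columns and $\operatorname{pk}(W)=M^{-1/3}/\sqrt7$, such that $I$ is a strict local minimizer of $U\mapsto\operatorname{pk}(WU)$.

Choose $n$ orthonormal bases of $\mathbb R^{n^2}$ with no two vectors parallel. The Gram matrix of all $M$ vectors is $nP$, where $P$ is a projection of rank $n^2$. For small $\gamma>0$, the matrix $\Lambda=(1+\gamma)nP-\gamma I$ has unit diagonal, peak one, and norm at most $2n$. Let $\xi_1,\dots,\xi_{n^2}$ be an orthonormal basis of the range of $P$.

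Let $Y$ consist of the rows of $\Lambda$ together with all the rows

$$\big(e_i\pm\kappa(\xi_l-\xi_{li}e_i)\big)^T,\qquad 1\le i\le M,\quad1\le l\le n^2. \tag{4.1}$$

For small $\kappa>0$, we have $\operatorname{pk}(Y)=1$ and $\|Y\|^2\le7n^2$. Append $7n^2$ copies of the block $(I-Y^TY/(7n^2))^{1/2}$, and call the result $X$. Then $X^TX=7n^2I$ and $\operatorname{pk}(X)=1$. Put $W=X/(\sqrt7\,n)$.

Suppose that $U=I+\Delta$ is orthogonal and $\operatorname{pk}(XU)\le1$. Orthogonality gives $\Delta_{ii}=-|\Delta e_i|^2/2$. The rows (4.1) then imply

$$\kappa\,|\xi_l^T\Delta e_i-\xi_{li}\Delta_{ii}|\le\tfrac12|\Delta e_i|^2,$$

so $|P\Delta|=O(|\Delta|^2)$. The rows of $\Lambda$ imply $\operatorname{tr}(\Lambda U)\le M=\operatorname{tr}\Lambda$. Using $\Delta+\Delta^T=-\Delta\Delta^T$, we obtain

$$0\ge2\operatorname{tr}(\Lambda\Delta)=\gamma|\Delta|^2-(1+\gamma)n|P\Delta|^2=\gamma|\Delta|^2-O(|\Delta|^4).$$

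For small $\Delta$ this forces $\Delta=0$.

Thus local minimization of the peak can lose a factor of order $M^{1/6}$. Local minimization of $\Psi$ always reaches (3.16), although the two functions agree within a factor of two wherever $\Psi>\Theta$.

*Example 2: The logarithm in (3.17) is necessary.* Let $d\le M$. Take as rows of $W$ a $1/2$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points, padded with zeros. Then $\rho(W)=1$ and $\|W\|^2\le5^d$. Every orthogonal $U$ has a column whose first $d$ coordinates have squared length at least $d/M$. Hence $\operatorname{pk}(WU)\ge\frac12\sqrt{d/M}$, which matches (3.17) up to a constant.

*Example 3: The number of parameters in Theorem 3.4 has the right order.* Let $N=1$ and $k=2$. Let $\mathcal K$ be the unit sphere of $\mathbb R^M$, and put $W(\theta)=\theta^T$. For any deformation, $\theta\mapsto U(\theta,1)^T\theta$ is homotopic to the identity, and is therefore onto. So the peak equals one for some $\theta$, whereas $\Theta=1500/\sqrt M$. For large $M$, the theorem fails with $n=M$.

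## V. CONCLUSION

We have given an explicit norm whose local minimizers, over the orthonormal bases of any $M$-dimensional subspace of $\mathbb R^N$, all have entries $O(1/\sqrt M)$. Its fourth power can be added to the energy of [1] as a self-inhibition with row and column gain control. For a weak enough penalty, the network then settles from almost every initial state near a flat orthogonal basis of the repeated eigenspace. The same curvature estimate gives a deterministic method with polynomially many steps, and continuous flat bases along moving subspaces. Practical constants and a convergence rate for the analog dynamics remain open.
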